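# Sporadicity in Decentralized Federated Learning: The Optimal Complexity on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized sporadic federated learning, each device computes, and each link transmits, only in a random subset of the iterations. We determine how many iterations are needed to minimize a smooth, strongly convex objective in this model with exact local gradients. For every connected graph on $m$ devices and every choice of activation probabilities, the answer is $(D+\Gamma\sqrt\kappa)\log(1/\varepsilon)$, up to a factor $m^{o(1)}$. Here $\kappa$ is the condition number, and $D$ and $\Gamma$ are defined by expected first-passage round-trip times. We prove a lower bound for all randomized span methods and give a method that attains it. The main step is a percolation theorem: if a device can quickly complete a round trip to some member of every large set, then it can quickly estimate a network-wide average. The optimal rate can be polynomially faster than mean delays suggest.

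## 1 Introduction

Decentralized federated learning (DFL) trains a common model through local gradient computations and exchanges between neighboring devices. When processors and links differ in quality, requiring all of them to work in every iteration lets the slowest ones set the pace.

The paper *Sporadicity in Decentralized Federated Learning: Theory and Algorithm*, expanded in Zehtabi et al. (2025), removes this requirement. Device $i$ computes with probability $d_i$, and link $(i,j)$ is active with probability $b_{ij}$. The aim is to save both resources without losing performance. That paper analyzes one algorithm, `DSpodFL`, whose guarantee is convergence to a neighborhood of the optimum. It leaves open what the best algorithm could achieve with the same probabilities.

Deterministic network models do not settle this question. Among many rarely active links, a few happen to fire in quick succession, and an algorithm can exploit these lucky routes. Their value depends on how they overlap, since routes through a common link succeed or fail together. Our contributions are as follows:

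- We characterize the optimal iteration complexity for **every** graph and **all** $d_i$ and $b_{ij}$, up to a factor $\exp(O(\log^{2/3}m))$ (Theorem 4.1). This factor does not depend on the probabilities, on $\kappa$, or on $\varepsilon$.
- We show that hitting every large set is enough for accurate averaging, however the routes are correlated (Proposition 4.1). This yields a near-optimal method, `RoundTrip`.
- We show that one fixed coordinator is near-optimal, even against methods that move their state along the luckiest routes (Propositions 4.2 and 4.3).
- We quantify how the two kinds of sporadicity interact. On a star with $\kappa\ge m^{2/3}$, all devices and links can be active with probability only $m^{-1/3}$, at a cost of a factor $m^{o(1)}$ (Section 5).

| Paper | Sporadic computation | Sporadic links | Near-matching lower bound | On every network |
|---|:-:|:-:|:-:|:-:|
| Scaman et al. (2017) | | | ✓ | |
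| Koloskova et al. (2020) | | ✓ | | |
| Tyurin & Richtárik (2024) | | | ✓ | ✓ |
| Zehtabi et al. (2025; 2026) | ✓ | ✓ | | |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

*Table 1: Comparison with the closest work. "Sporadic" refers to rates expressed through random activations.*

## 2 Related Work

**Sporadic computations.** With free communication, sampling devices at random reduces the number of local gradients to about $(m+\sqrt{m\kappa})\log(1/\varepsilon)$, which is optimal up to logarithms (Woodworth & Srebro, 2016; Allen-Zhu, 2017). Glasgow & Wootters (2020) study variance reduction for a server with random delays. Zehtabi et al. (2026) add gradient tracking to the sporadic model and prove upper bounds.

**Sporadic aggregations.** Rates for randomized gossip are stated through spectral gaps and effective resistances (Boyd et al., 2006; Koloskova et al., 2020; Even et al., 2021). The lower bounds of Scaman et al. (2017) and Kovalev et al. (2021) are tight on worst-case networks with a given spectral parameter. Tyurin & Richtárik (2024) and Tyurin (2026) obtain near-optimal non-convex stochastic complexities on every graph, in terms of deterministic times or bandwidths. These results do not determine the complexity under random activations.

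**Techniques.** Lemma C.1 is a one-sided variant of the entropy coupling of Marton (1986). Lemma C.2 is a temporal form of the inequality of van den Berg & Kesten (1985). Comparing hitting probabilities with moments is classical on trees (Lyons, 1992), and Proposition 4.3 uses the standard percolation device of sprinkling. Our estimator uses the weights of Horvitz & Thompson (1952). The optimizer combines accelerated proximal steps (Güler, 1992; Lin et al., 2015) with nested variance reduction (Zhou et al., 2018). The hard instance is Nesterov's chain, divided among devices as in Scaman et al. (2017).

## 3 Methodology

### 3.1 The Sporadic Model

Devices $\mathcal M=\{1,\dots,m\}$, with $m\ge2$, seek the minimizer $\theta^\star$ of $F=\frac1m\sum_iF_i$. Iteration $k$ has two steps.

1. Each device with $v_i^{(k)}=1$ evaluates $\nabla F_i$ at up to two points, chosen simultaneously.
2. The endpoints of each link with $\hat v_{ij}^{(k)}=1$ exchange messages.

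Information therefore moves at most one hop per iteration. Message size, memory and arithmetic are unrestricted.

A *span method* starts from $\theta=0$. Each query or output of a device must lie in the span of the gradients that the device has computed or that could have been relayed to it. The coefficients may be adaptive and random. With exact gradients, this class contains `DSpodFL`, gradient tracking and their accelerated variants.

### 3.2 Round Trips

A *route* is a sequence of positions that, in each iteration, either waits or crosses an active link. It *computes in* $A\subseteq\mathcal M$ if it sits at some $i\in A$ during a computation step with $v_i^{(k)}=1$.

Let $T_c(A)$ be the first iteration by which some route from $c$ has computed in $A$ and returned to $c$. For nonempty $A$, put $H_c(A)=\mathbb E\,T_c(A)$, and define

$$H(a)=\min_c\max_{|A|\ge a}H_c(A),\qquad D=H(1),\qquad \Gamma=\min_c\max_{A}H_c(A)\sqrt{\frac{|A|}{m}}. \tag{1}$$

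The fastest route is chosen inside the expectation. Thus $H_c(A)$ can be far smaller than $\min_{i\in A}H_c(\{i\})$.

### 3.3 The Method

`RoundTrip` is coordinated by a device $c$ attaining $\Gamma$. It solves a hierarchy of proximal problems. The inner problems are strongly regularized, so they tolerate rough gradient differences collected from the first few replies. The outer problems need more replies but are updated less often. Appendix B gives the pseudocode.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1 (Sporadicity).** The variables $v_i^{(k)}\sim\mathrm{Bernoulli}(d_i)$ and $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}\sim\mathrm{Bernoulli}(b_{ij})$ are independent across devices, links and iterations. Every $d_i$ is positive, and the links with $b_{ij}>0$ form a connected graph.

**Assumption 4.2 (Objectives).** Each $F_i:\ell_2\to\mathbb R$ is $\beta$-smooth and $\mu$-strongly convex, with $\kappa=\beta/\mu\ge2$. The objectives are fixed before the indicators are drawn.

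Say that a method *succeeds* if, on every instance, with probability at least $2/3$, all devices output points satisfying $\|\theta_i-\theta^\star\|^2\le\varepsilon\|\theta^\star\|^2$. Let $K^\star$ be the least number of iterations in which some span method succeeds. Methods may know $\mu$, $\beta$ and the probabilities.

Throughout, set
$$n=\lceil\log^{1/3}m\rceil,\qquad Q=m^{1/n}=e^{\Theta(n^2)}.$$
We write $X\lesssim Y$ if $X\le Q^CY$ for an absolute constant $C$.

### 4.2 Main Results

The first two statements give the upper bound.

**Proposition 4.1 (Hitting implies sampling).** *(Proof in Appendix H.) Let $a$ and $r$ be positive integers such that $H_c(A)\le r/2$ whenever $|A|\ge a$. There is a protocol of $\lesssim r$ iterations in which $c$ announces two points and receives the gradients at these points from a random set of devices. Device $c$ then computes weights $w_j$ that vanish outside this set and depend only on the indicators. For all fixed vectors $g_1,\dots,g_m$,*
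$$\mathbb E\Big\|\sum_j(w_j-1)g_j\Big\|^2\lesssim a\sum_j\|g_j\|^2 .$$

This is the accuracy of $m/a$ independent uniform samples.

Let $f_i=F_i-\frac\mu2\|\cdot\|^2$ and $f=\frac1m\sum_if_i$.

**Lemma 4.1 (Nested acceleration).** *(Proof in Appendix I.) Let $\phi=f+\frac\lambda2\|\cdot\|^2+(\text{affine})$, with $\lambda\ge\beta/m$. Given $y$ and $\nabla\phi(y)$, the coordinator finds $x$ with*
$$\mathbb E[\phi(x)-\min\phi]\le\tfrac1{16}[\phi(y)-\min\phi]$$
*in $\lesssim\Gamma\sqrt{\beta/\lambda}$ expected iterations.*

The lower bound faces two obstacles. Each potential coordinator has its own slow set, whereas one instance must defeat them all. Also, a general method need not return to any fixed device. The next two propositions remove these obstacles.

**Proposition 4.2 (A few sets block every coordinator).** *(Proof in Appendix J.) For every $a\in\{1,\dots,m\}$ there are $p\lesssim1$ sets $A_1,\dots,A_p$, each of size $\gtrsim a$, such that $\max_lH_x(A_l)\gtrsim H(a)$ for every device $x$.*

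A *tour* is a route that computes in $A_1,\dots,A_p$ in this order, at distinct iterations. Let $\ell=\lceil400\log m\rceil$.

**Proposition 4.3 (Slow round trips imply slow tours).** *(Proof in Appendix K.) Suppose $\max_lH_x(A_l)\ge R$ for every $x$. With probability at least $3/4$, no route, from any starting point, completes $\ell$ successive tours within $R/(72\ell^5)$ iterations.*

**Lemma 4.2 (One coordinator serves all scales).** *(Proof in Appendix L.) We have $\Gamma\lesssim\max_aH(a)\sqrt{a/m}$.*

**Theorem 4.1 (Optimal complexity).** *(Proof in Appendix M.) There is an absolute constant $C$ such that, under Assumptions 4.1 and 4.2, for all $0<\varepsilon\le1/2$,*
$$Q^{-C}\big(D+\Gamma\sqrt\kappa\big)\log\frac1\varepsilon\ \le\ K^\star\ \le\ Q^{C}\big(D+\Gamma\sqrt\kappa\big)\log\frac1\varepsilon .$$
*The upper bound is attained by `RoundTrip`.*

The term $D$ is the cost of hearing from every device. Its coefficient does not grow with $\kappa$. The cost of ill-conditioning is governed by $\Gamma$, which can be as small as $D/\sqrt m$.

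## 5 Evaluation on a Star Network

Consider a star with $m\ge3$, $d_i=d$ and $b_{ij}=b$. Starting from the center, a round trip through a given leaf is completed within $t\ge3$ iterations with probability $\Theta(\min\{1,bt\}^2\min\{1,dt\})$. These events are independent across leaves. A set $A$ of $a$ leaves therefore has
$$H_{\rm center}(A)=\Theta\Big(1+\frac1{b\sqrt a}+\frac1{da}+\frac1{(b^2da)^{1/3}}\Big).$$
A leaf reaches other leaves no faster than the center does. Hence
$$D=\Theta\Big(\frac1b+\frac1d\Big),\qquad \Gamma=\Theta\Big(1+\frac1{b\sqrt m}+\frac1{d\sqrt m}+\frac1{(b^2dm)^{1/3}}\Big).$$

**Joint savings.** Either probability alone can fall to $m^{-1/2}$ while $\Gamma$ stays bounded. When both fall, the additional requirement is $b^2d=\Omega(1/m)$. Equal probabilities can therefore fall to $m^{-1/3}$ and no further.

**Random availability versus mean delay.** For $b=d\le m^{-1/3}$, the coefficient of $\sqrt\kappa$ is $m^{-1/3+o(1)}/b$. If each link instead had fixed latency $1/b$, alternating Nesterov's chain between two halves of the leaves would force a coefficient of order $1/b$.

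## 6 Conclusion

Round-trip times determine the complexity of smooth, strongly convex sporadic DFL on every network, up to a subpolynomial factor in $m$. The upper bound uses exact gradients, two evaluations per activation, known probabilities and unrestricted messages. The lower bound covers span methods and allows any number of simultaneous evaluations. We have not determined the complexity with gradient noise or limited bandwidth, and we do not claim that $\Gamma$ is efficiently computable.

## A Notation

**Reachability.** Let $R_s(U)$ be the set reached from $U$ in a window of $s$ iterations, and let $\tau_s(U,y)=\Pr(y\in R_s(U))$. A superscript $X$ means that the nodes of $X$ are deleted. A prime denotes an independent window.

By time reversal, the set of nodes that reach $y$ has the law of $R_s(y)$. Thus $\tau_s(x,y)$ is symmetric, and
$$\tau_{s+t}(x,y)=\Pr\big(R_s(x)\cap R'_t(y)\ne\emptyset\big)\ge\tau_s(x,z)\tau_t(z,y).$$

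The expected passage time $\rho(x,y)$ is a metric, and $|H_x(A)-H_y(A)|\le2\rho(x,y)$. For any passage or round-trip time $T$, independent repetition and Markov's inequality give
$$\Pr(T\le t)\le t/\mathbb ET,\qquad \Pr(T>t)\le\mathbb ET/t. \tag{2}$$

**Marks and hubs.** Given $\alpha\in[0,1]^{\mathcal M}$, let $S(\alpha)$ contain each $j$ independently with probability $\alpha_j$. We call its elements *marked*. Define
$$P_s(x,\alpha,y)=\Pr\big(R_s(x)\cap R'_s(y)\cap S(\alpha)\ne\emptyset\big).$$
Put $\eta=1/(2\ell^2)$ and $s^*=64^ns$. A node $y$ is an *$(\alpha,s)$-hub* if $P_{2s}(y,\alpha,z)\ge\eta$ for some $z$.

**Augmentation.** A network is *$r$-dense* if every pair of nodes has link probability at least $m^{-20}/r$. Then $\tau_s^X(x,y)\ge m^{-21}$ for all $s\ge r$ and $x,y\notin X$. To *augment at scale $r$* is to add an extra link of this probability between every pair. Within $mr$ iterations, some extra link fires with probability at most $m^{-17}$. The quantities $H$ and $\rho$ always refer to the original network.

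**Bounded $m$.** If $m$ is bounded, Propositions 4.1 and 4.2 and Lemma 4.2 are trivial: use zero weights, all singletons, and $\Gamma\le D$, respectively. In their proofs we may therefore assume that $m$ is large. In particular, $\ell^{O(n)}\le Q$ and $Q^{O(1)}\le m$.

## B Algorithm Pseudocode

Let $M=\lceil Q\rceil$ and $N=24M$. The routine $\mathrm{Diff}(u,y,\delta)$ estimates $\nabla f(u)-\nabla f(y)$ and is constructed in Appendix I.

```
Solve(λ, y, g)                        # g = ∇φ(y)
  if λ ≥ 15β: return y − g/(β+λ)
  Λ = (M²−1)λ;  δ = λ/(8βN⁷);  x_0 = z_0 = y
  for k = 0, …, N−1:
      t_k = 2/(k+2);  y_k = (1−t_k)x_k + t_k z_k;  u = x_k
      repeat ⌈7 log₂N⌉ times:
          ĝ = g + Diff(u, y, δ) + λ(u−y) + Λ(u−y_k)
          u = Solve(M²λ, u, ĝ)
      x_{k+1} = u;  z_{k+1} = z_k + (u−y_k)/t_k
  return x_N
```

`RoundTrip` alternates between collecting an exact gradient and calling `Solve`. If $\kappa\le m$, it applies this to $F$. Otherwise it applies it to the proximal subproblems described in Appendix M.

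## C Intermediary Lemmas

The first lemma says that conditioning on a rare event has no more effect than adding a few sources.

**Lemma C.1 (Planting).** *(Proof in Appendix D.) Let $\mathcal E$ be an event determined by the links in a window of length $s$. There is a measure $\nu$ on $\mathcal M\setminus U$, of mass at most $16\log(1/\Pr(\mathcal E))$, such that every monotone subadditive set function $h\ge0$ satisfies*
$$\mathbb E[h(R_s(U))\mid\mathcal E]\le\mathbb E\,h(R_{2s}(U))+\sum_z\nu(z)\,\mathbb E\,h(R^U_{2s}(z)). \tag{3}$$
*Consequently,*
$$\Pr\Big(h(R_s(x))>\ell\max_z\mathbb E\,h(R_{2s}(z))\Big)\le m^{-21}. \tag{4}$$

A *task* is an ordered list of checkpoints, each of the form "visit $X$" or "compute in $A$".

**Lemma C.2 (Decoupling).** *(Proof in Appendix E.) Divide a task into legs at prescribed checkpoints. The probability that a route from $x$ to $y$ completes the task within $s$ iterations does not decrease if each leg receives its own window of $s$ iterations. In particular:*

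*(a) A route from $x$ to $y$ visits $X$ within $s$ iterations with probability at most $P_s(x,1_X,y)$.*

*(b) $\Pr(T_c(A)\le s)\le P_s(c,\bar d\,1_A,c)$, where $\bar d_j=1-(1-d_j)^s$.*

In the next two lemmas, the network is $r$-dense with at most $m$ nodes, $s\ge r$, and $m$ is large.

**Lemma C.3 (First moment).** *(Proof in Appendix F.) If $X$ contains every $(\alpha,s)$-hub, then for all $x$ and $z$,*
$$\sum_j\alpha_j\,\tau^X_s(x,j)\,\tau_s(z,j)\le2\tau_{2s}(x,z).$$

**Lemma C.4 (Maximum principle).** *(Proof in Appendix G.) If $\tau_{s^*}(c,j)\le q\,\tau_s(z,j)$ whenever $\alpha_j>0$, then for all $x$,*
$$P_s(c,\alpha,x)\le Q^2q\,\tau_{s^*}(z,x).$$

## D Proof of Lemma C.1

Reveal the link indicators in time order. For the current indicator, let $b$ be its nominal probability. Let $q$ be its probability given $\mathcal E$ and the earlier indicators. With a fresh uniform variable $\xi$, set $\omega=1\{\xi\le q\}$ and $\omega'=1\{\xi\le2b-b^2\}$. Then $\omega$ has the conditioned law. Call the activation *planted* if $\omega>\omega'$.

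We claim that $(q-2b+b^2)_+\le8\,\mathrm{kl}(q,b)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Suppose the left side is positive, and use $\mathrm{kl}(q,b)\ge(q-b)^2/(2q)$.

- If $b\le1/2$, then $q-b\ge q/3$, so $q-b\le6\,\mathrm{kl}(q,b)$.
- If $b>1/2$, then $q-b\ge(1-b)/2$. The left side is then at most $(1-b)^2\le8\,\mathrm{kl}(q,b)$.

By the chain rule, the expected number of planted activations is at most $8\log(1/\Pr(\mathcal E))$. For $z\notin U$, let $\nu(z)$ be the expected number of them incident to $z$.

On any $\omega$-route from $U$, consider the last moment at which it is in $U$ or has just crossed a planted activation. From then on it uses only $\omega'$. Hence $R_s(U)$ is covered by the $\omega'$-reach of $U$, together with the subsequent $U$-avoiding $\omega'$-reaches of the planted endpoints.

The future of $\omega'$ is independent of the plantings so far. One iteration of $\omega'$ can be simulated by two ordinary iterations. Subadditivity now gives (3).

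If $U=\{x\}$ and $\Pr(\mathcal E)\ge m^{-21}$, the total mass of sources, including $x$, is at most $1+336\log m\le\ell$. If (4) failed, conditioning on its event would contradict (3). ∎

## E Proof of Lemma C.2

Give each leg an independent copy of all the indicators. Let $\sigma(u)$ be the largest number of checkpoints passed by a route currently at $u$, with $\sigma(u)=-1$ if there is no such route.

Generate the true process step by step. Read the computation indicator of $u$ from the copy for stage $\sigma(u)$. Read the indicator of link $(u,v)$ from the copy for stage $\max\{\sigma(u),\sigma(v)\}$. Use the first copy for stage $-1$. These choices depend only on the past, so the true indicators have the correct law.

Only the highest stage at a node can benefit from a computation. Only the higher endpoint of a link can improve the other endpoint. By induction, each value $\sigma(u)\ge0$ is attained by a route whose legs use their own copies. Place the copies consecutively in time and let the route wait between legs. This proves the general claim.

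Parts (a) and (b) are the cases with two legs. For (b), the computation indicators are independent of the links and supply the marks. ∎

## F Proof of Lemma C.3

We may assume $x\notin X$. Let $Z=R^X_s(x)\cap R'_s(z)\cap S(\alpha)$, so that the left side equals $\mathbb E|Z|$.

Condition on $j\in Z$. The three sets remain independent, and the other marks are unaffected. Each reach set is conditioned on an event of probability at least $m^{-21}$.

Apply (3) to each reach set in turn, working for the first one in the network with $X$ deleted. Each is replaced by a family of sources of total mass at most $\ell$. The sources of the first family lie outside $X$, so they are not hubs. Therefore
$$\Pr(Z\ne\{j\}\mid j\in Z)\le\ell^2\eta=\tfrac12 .$$
Summing over $j$ gives $\mathbb E|Z|\le2\Pr(|Z|=1)\le2\tau_{2s}(x,z)$. ∎

## G Proof of Lemma C.4

The idea is that a route through a hub can take a detour to a much sparser set of marks. Put $\alpha^{(l)}=Q^{-l}\alpha$, $s_l=8^ls$ and $\pi_l=P_{s_l}(c,\alpha^{(l)},x)$. Let $X_l$ be the set of $(\alpha^{(l+1)},s_l)$-hubs.

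The part of a route from its marked node to $x$ either avoids $X_l$ or visits it. By Lemma C.2(a),
$$\pi_l\le\sum_j\alpha^{(l)}_j\tau_{s_l}(c,j)\,\tau^{X_l}_{s_l}(x,j)+P_{2s_l}(c,1_{X_l},x).$$
For $l<2n$, the hypothesis and Lemma C.3, applied to $\alpha^{(l+1)}$, bound the sum by $2Qq\,\tau_{s^*}(z,x)$.

On the event in the last term, choose a hub $y$ in the intersection. Choose $z'$ with $P_{2s_l}(y,\alpha^{(l+1)},z')\ge\eta$, and insert $8s_l$ fresh iterations between the two windows.

With probability at least $\eta$, a route goes from $y$ to a marked node in $2s_l$ iterations and on to $z'$ in $2s_l$ more. Independently, with probability at least $\eta$, a route returns from $z'$ to $y$ in $4s_l$ iterations. The marked node is then reached from $c$ in $4s_l$ iterations, and it reaches $x$ in $8s_l$ iterations. Hence
$$\pi_l\le2Qq\,\tau_{s^*}(z,x)+\eta^{-2}\pi_{l+1}.$$

Since $\sum_j\alpha_j^{(2n)}\le1/m<\eta$, the set $X_{2n-1}$ is empty. The last term is therefore absent when $l=2n-1$. Iterating, and using $4n\eta^{-4n}\le Q$, proves the lemma. ∎

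## H Proof of Proposition 4.1

Augment at scale $r$. Put $\bar d_j=1-(1-d_j)^r$ and $h(A)=P_r(c,\bar d\,1_A,c)$. The function $h$ is subadditive. By (2) and Lemma C.2(b),
$$h(A)\ge1/2\quad\text{whenever }|A|\ge a. \tag{5}$$

**Step 1: Finding a stable scale.** Let $s_0=r$ and $U_0=\{c\}$, and define
$$s_{t+1}=24\cdot64^{2n}s_t,\qquad U_{t+1}=\{y:\tau_{s_{t+1}}(U_t,y)\ge Q^{-10}\}.$$
We have $s_t\lesssim r$ for $t\le21n$. For each $j$, the sequence $\tau_{s_t}(U_t,j)$ is nondecreasing and lies in $[m^{-21},1]$. Some $t<21n$ therefore satisfies
$$\tau_{s_{t+1}}(U_{t+1},j)\le Qp_j,\qquad p_j:=\tau_{s_t}(U_t,j). \tag{6}$$
Assign $j$ to one such $t$. By Cauchy–Schwarz, it suffices to treat each of the $21n$ classes separately. Fix a class, and write $s=s_t$ and $X=U_{t+1}$.

Discard the devices with $\bar d_jp_j^2<1/(2a)$. There are fewer than $a$ of them, since any $a$ of them would violate (5).

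On the remaining devices of the class outside $X$, set
$$\alpha_j=\frac1{aQ^{10}p_j^2}\le1 ,$$
and set $\alpha_j=0$ elsewhere. Contract $U_t$ to a single node, again called $c$. The network stays $r$-dense, and round-trip probabilities from $c$ can only increase.

**Step 2: Removing the hubs outside $X$.** Suppose $x\notin X$ is an $(\alpha,2s)$-hub. Returning from its partner, as in Appendix G, gives $P_{12s}(x,\alpha,x)\ge\eta^2$.

Put $s'=(12s)^*$, $s''=(s')^*=s_{t+1}/2$ and $\vartheta=\tau_{s''}(c,x)$. Since $x\notin X$, we have $\vartheta<Q^{-10}$. Define
$$B=\Big\{j:\alpha_j>0,\ \ \vartheta\,\tau_{s'}(x,j)\ge\frac{\eta^2p_j}{2Q^2}\Big\}.$$
We show that $B$ is rarely hit relative to its size.

Apply Lemma C.4 with source $x$, comparison node $c$ and $q=\eta^2/(2Q^2\vartheta)$. It gives $P_{12s}(x,\alpha1_{B^c},x)\le\eta^2/2$. By (6), we also have $\vartheta\,\tau_{12s}(x,j)\le Qp_j$. Consequently,
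$$\frac{\eta^2}2\le\sum_{j\in B}\alpha_j\tau_{12s}(x,j)^2\le\frac{|B|}{aQ^8\vartheta^2}.$$
Thus $B$ is nonempty and $\vartheta^2\le Q^{-7}|B|/a$.

For $j\in B$, inequality (6) gives
$$\tau_{s''}(c,j)\le Qp_j\le2Q^3\eta^{-2}\vartheta\,\tau_{s'}(x,j).$$
Apply Lemma C.4 again, now with source $c$ and comparison node $x$:
$$h(B)\le P_{s'}(c,1_B,c)\le Q^6\vartheta^2\le Q^{-1}\min\{1,|B|/a\}.$$

Discard $B$, set $\alpha=0$ on it, and repeat. The total discarded in this step stays below $a$. Otherwise, when it first reached $a$, the union of the discarded sets would have $h\le2/Q$, contradicting (5). When the process ends, every $(\alpha,2s)$-hub lies in $X$.

**Step 3: Defining the weights.** Use three consecutive windows, of lengths $s$, $r$ and $s$. Call $j$ *served* if $X$ reaches $j$ in the first, $j$ computes in the second, and $j$ reaches $X$ in the third.

Put $\tau_j=\tau_s(X,j)\ge p_j$. For each retained device, let
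$$w_j=\frac{1\{j\text{ is served}\}}{\bar d_j\tau_j^2}.$$
Then $\mathbb Ew_j=1$, $w_j\le2a$ and $\operatorname{Var}w_j\le2a$. Give the discarded devices weight zero. There are fewer than $2a$ of them, so they contribute at most $2a\sum_j\|g_j\|^2$ to the squared error.

For distinct retained devices,
$$\operatorname{Cov}(w_i,w_j)=\chi_{ij}^2-1,\qquad \chi_{ij}=\frac{\Pr(i,j\in R_s(X))}{\tau_i\tau_j}.$$
This vanishes if either device lies in $X$. From now on assume $i,j\notin X$.

**Step 4: Bounding the covariances.** We first claim that
$$|\chi_{ij}-1|\le\frac{\tau^X_{2s}(i,j)}{p_ip_j}. \tag{7}$$
Replace each link indicator by two independent directed indicators. This preserves the law of $R_s(X)$, because only arcs leaving the current set matter.

Explore backward in time from $i$ and from $j$, stopping each exploration when it hits $X$. While the two sets are disjoint, they read different indicators. They can therefore be coupled with independent explorations unless they meet before either stops. This has probability at most $\tau^X_{2s}(i,j)$, which proves (7).

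Next apply (3) with $U=X$ and $\mathcal E=\{i\in R_s(X)\}$. Together with (6), it gives
$$\chi_{ij}\le Q+u_{ij},\qquad u_{ij}=\frac1{p_j}\sum_z\nu_i(z)\,\tau^X_{2s}(z,j),$$
where $\nu_i$ has mass at most $\ell$ and does not depend on $j$. Considering the cases $u_{ij}\le Q$ and $u_{ij}>Q$ separately shows that
$$|\chi_{ij}^2-1|\le3Q|\chi_{ij}-1|+4u_{ij}^2 .$$

Now use $p_j^{-2}=aQ^{10}\alpha_j$, Lemma C.3 at scale $2s$, and (6):
$$\sum_{j\ne i}|\chi_{ij}-1|\le\frac{aQ^{10}}{p_i}\sum_j\alpha_j\tau^X_{2s}(i,j)\,p_j\le\frac{2aQ^{10}\tau_{4s}(c,i)}{p_i}\le2aQ^{11},$$
$$\sum_ju_{ij}^2\le aQ^{10}\ell^2\max_{z,z'}\sum_j\alpha_j\tau^X_{2s}(z,j)\tau_{2s}(z',j)\le2aQ^{10}\ell^2 .$$
The covariance matrix has absolute row sums $\lesssim a$, and hence operator norm $\lesssim a$. This is the required error bound.

**Step 5: Running the protocol in the original network.** Precede the three windows by a broadcast from $c$ to $X$, and follow them by a collection from $X$ to $c$. Devices forward everything they know, including the indicators they have seen.

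Once $U_t$ is informed, $\lceil12Q^{10}\log m\rceil$ windows of length $s_{t+1}$ inform all of $U_{t+1}$, except with probability $m^{-11}$. The broadcast thus takes $\lesssim r$ iterations. By time reversal, so does the collection.

The coordinator assigns $j$ its weight only if it has received $j$'s gradients and records showing that $j$ was served. These weights agree with those of Step 3 unless the broadcast fails, the collection fails, or an extra link fires. That has probability at most $m^{-9}$. In that case the squared error is at most $4m^3\sum_j\|g_j\|^2$, so its contribution is negligible. ∎

## I Proof of Lemma 4.1

**Step 1: Estimating differences.** We require the error $\xi$ of $\mathrm{Diff}(u,y,\delta)$ to satisfy
$$\mathbb E\|\xi\|^2\le\frac\delta m\sum_i\|\nabla f_i(u)-\nabla f_i(y)\|^2 . \tag{8}$$
Let $a=\lfloor\delta m/Q^C\rfloor$, where $Q^C$ is the error factor in Proposition 4.1.

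If $a\ge1$, apply that proposition with $r=\lceil2\Gamma\sqrt{m/a}\rceil$. If $a=0$, wait for all devices. Round-trip times have geometric tails, so this takes $O(\log m)\max_iH_c(\{i\})\lesssim\Gamma\sqrt m$ expected iterations. In both cases the cost is $\lesssim\Gamma/\sqrt\delta$.

Let $x^\star$ minimize $\phi$, and put $G=\phi-\min\phi$. Convexity and smoothness of the $f_i$ give
$$\frac1m\sum_i\|\nabla f_i(u)-\nabla f_i(x^\star)\|^2\le2\beta G(u).$$
The right side of (8) is therefore at most $4\delta\beta(G(u)+G(y))$.

**Step 2: The inner loop.** We use induction on the recursion depth. If $\lambda\ge15\beta$, the gradient step contracts $G$ by $\beta/(\beta+\lambda)\le1/16$.

Otherwise, put
$$\phi_k=\phi+\tfrac\Lambda2\|\cdot-y_k\|^2,\qquad G_k=\phi_k-\min\phi_k,\qquad W_k=\phi_k(x_k)-\min\phi .$$
The vector $\hat g$ is the exact gradient at $u$ of $\phi_k+\langle\xi,\cdot\rangle$. Let $\tilde G$ be the optimality gap of this tilted function. Strong convexity gives $\tilde G\le2G_k+\|\xi\|^2/\lambda$, and likewise with $G_k$ and $\tilde G$ exchanged.

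By induction, and since $G\le G_k+W_k$, the next point $u^+$ satisfies
$$\mathbb E\,G_k(u^+)\le\tfrac14G_k(u)+\frac{2\,\mathbb E\|\xi\|^2}{\lambda}\le\tfrac12G_k(u)+N^{-7}(W_k+G(y)).$$
Initially $G_k(x_k)\le W_k$. Hence $e_k:=G_k(x_{k+1})$ has conditional expectation at most $3N^{-7}(W_k+G(y))$.

**Step 3: The outer loop.** Strong convexity of $\phi_k$ and Young's inequality give, for every $u$,
$$\phi_k(u)\ge\phi(x_{k+1})+\Big(1-\frac1N\Big)\frac\Lambda2\|u-x_{k+1}\|^2-Ne_k .$$
Take $u=(1-t_k)x_k+t_kx^\star$. Then $u-y_k=t_k(x^\star-z_k)$ and $u-x_{k+1}=t_k(x^\star-z_{k+1})$. Using convexity of $\phi$ and dividing by $t_k^2$ gives
$$\Big(1-\frac1N\Big)E_{k+1}\le E_k+N^3e_k,\qquad E_k=G(y)+\frac{k(k+2)}4G(x_k)+\frac\Lambda2\|z_k-x^\star\|^2 .$$

We have $W_k\le2M^2G(x_k)+\Lambda\|z_k-x^\star\|^2$, so $W_k+G(y)\le N^2E_k$. It follows that $\mathbb EE_{k+1}\le\frac{N+1}{N-1}\mathbb EE_k$. Therefore $\mathbb EE_N\le9E_0\le9M^2G(y)$, and
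$$\mathbb E\,G(x_N)\le\frac{36M^2}{N^2}G(y)=\frac{G(y)}{16}.$$

**Step 4: The running time.** The expected number of iterations satisfies
$$\mathcal T(\lambda)\le O(M\log N)\Big[Q^{O(1)}\Gamma\sqrt{\beta/\lambda}+\mathcal T(M^2\lambda)\Big].$$
Multiply by $\sqrt{\lambda/\beta}$. The factor $M$ then cancels in the recursive term, leaving a loss of $O(\log N)$ per level. Since $\lambda\ge\beta/m$, there are $O(n)$ levels, and $O(\log N)^{O(n)}\lesssim1$. ∎

## J Proof of Proposition 4.2

Let $r=\lfloor H(a)/Q^{C_0}\rfloor$, where $C_0$ is a large absolute constant. If $r=0$, take $A_1=\mathcal M$. Otherwise augment at scale $r$ and fix any node $o$.

Apply the pigeonhole argument of Appendix H to the scales $(2\cdot64^n)^tr$. It yields a scale $r\le s\lesssim r$ and a set $J$ with $|J|\ge m/(21n)$ such that
$$\tau_{2s^*}(o,j)\le Qp_j,\qquad p_j:=\tau_s(o,j),\qquad j\in J.$$

**Step 1: Ancestors.** Call $x$ an *ancestor* of $j\in J$ if
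$$\tau_{s^*}(o,x)\,\tau_{s^*}(x,j)\ge\frac{p_j}{2Q^2}.$$
Suppose $x$ is an ancestor of no member of $A\subseteq J$. Lemma C.4, with source $x$ and comparison node $o$, gives $P_s(x,1_A,x)\le1/2$. By Lemma C.2 and (2),
$$H_x(A)\ge r/2. \tag{9}$$

**Step 2: The ancestors of a device lie in few balls.** Put $L=\lceil Q^4\rceil$ and $\Delta=8L^2s^*$. Suppose $j$ has $L$ ancestors at pairwise $\rho$-distance greater than $\Delta$. By (2), any two of them satisfy
$$\tau_{4s^*}(x,x')\le\frac1{2L^2}+m^{-17}<\frac1{L^2}.$$
Each node $y$ therefore has $\tau_{2s^*}(y,x)\ge1/L$ for at most one of them. So the sum of $\tau_{2s^*}(y,x)$ over these ancestors is at most $2$.

Let $\alpha$ equal $\eta/4$ on these ancestors and zero elsewhere. There are then no $(\alpha,s^*)$-hubs, and Lemma C.3 gives
$$\frac\eta4\cdot\frac{Lp_j}{2Q^2}\le2Qp_j .$$
This is false for large $m$. Hence the ancestors of each $j$ are covered by at most $L$ balls of radius $\Delta$.

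**Step 3: Blocking the non-central nodes.** We use the padded decomposition theorem (Bartal, 1996; Calinescu et al., 2005). For every $m$-point metric and every $\Delta'>0$, there is a random partition into clusters of diameter at most $\Delta'$ that cuts each ball of radius $\Delta$ with probability $O(\Delta\log m/\Delta')$.

Choose $\Delta'=\Theta(L\Delta\log m)$ so that this probability is at most $1/(4L)$. Ban each cluster independently with probability $1/(4L)$. Let $A$ consist of the $j\in J$ that have no banned ancestor.

Call $x$ *central* if at least half of the members of $J$ have an ancestor within distance $\Delta'$ of $x$. Suppose $x$ is not central, and condition on its cluster being banned. This does not change the law of the partition.

Consider $j$ with no ancestor within distance $\Delta'$ of $x$. With probability at least $3/4$, none of its balls is cut. Its ancestors then lie in at most $L$ clusters, all different from that of $x$. Hence $j\in A$ with probability at least $1/2$.

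It follows that $|A|\ge|J|/8$ with conditional probability at least $1/8$, and then (9) holds. A single draw thus blocks $x$ with probability at least $1/(32L)$. By a union bound, some collection of $O(L\log m)$ draws, each of size at least $|J|/8\gtrsim a$, blocks all non-central nodes.

**Step 4: Blocking the central nodes.** Choose a maximal family of central nodes at pairwise distance greater than $4\Delta'$. A ball of radius $\Delta$ comes within distance $\Delta'$ of at most one member. Double counting shows that the family has at most $2L$ members.

For each member $c$, add a set $A_c$ with $|A_c|\ge a$ and $H_c(A_c)\ge H(a)$. Every central $x$ lies within $4\Delta'$ of some member $c$, so
$$H_x(A_c)\ge H(a)-8\Delta'\ge H(a)/2 .$$
The last inequality holds for large $C_0$, because $\Delta'\lesssim r$ with an exponent independent of $C_0$. ∎

## K Proof of Proposition 4.3

Let $r=\lfloor R/(72\ell^5)\rfloor$. We may assume $r\ge1$.

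Let $\varpi$ be the largest probability, over pairs $z,z'$, that a route from $z$ to $z'$ contains a tour within $9\ell r$ iterations. By symmetry, a return from $z'$ to $z$ in the same time has probability at least $\varpi$. Then (2) gives $\varpi^2\le18\ell r/R$, so $\ell^2\varpi\le1/2$.

Fix endpoints $x$ and $y$. Consider $\ell$ consecutive windows, of which the first $b$ have length $2r$ and the rest have length $r$. Let $\pi_b$ be the probability that a route from $x$ to $y$ makes one tour in each window. By Lemma C.2, it suffices to bound $\pi_0$.

Let $h(U,U')$ be the probability that a route from $U$ to $U'$ makes a tour in $r$ iterations. This function is monotone and subadditive in each argument.

For window $b$, let $U$ be the set of positions reachable from $x$ with all earlier tours completed. Let $U'$ be the set of positions from which the later tours can be completed, ending at $y$. Doubling window $b$ provides two independent attempts, so
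$$\pi_{b-1}=\mathbb E\,h(U,U'),\qquad \pi_b\ge\mathbb E\big[2h(U,U')-h(U,U')^2\big].$$

The sets $U$ and $U'$ are independent. They are dominated by $R_t(x)$ and $R'_t(y)$, where $t=2\ell r$. By (4) and a union bound over $z'$, except with probability $m^{-20}$,
$$\max_{z'}\ \mathbb E\big[h(R_t(x),R'_{2t}(z'))\mid R_t(x)\big]\le\ell\varpi .$$
Now apply (4) to the second argument. It follows that $h(U,U')\le\ell^2\varpi\le1/2$, except with probability $m^{-19}$. Hence
$$\pi_b\ge\tfrac32\big(\pi_{b-1}-m^{-19}\big).$$
Since $\pi_\ell\le1$, we obtain $\pi_0\le(2/3)^\ell+3m^{-19}\le1/(4m^2)$. Summing over $x$ and $y$ completes the proof. ∎

## L Proof of Lemma 4.2

Let $c_a$ attain $H(a)$. Put $a_0=\lceil m/(42n)\rceil$ and $c=c_{a_0}$.

Fix $a\le a_0$ and augment at scale $r=\lceil2H(a)\rceil$. Apply the pigeonhole argument to $\max\{\tau_s(c,j),\tau_s(c_a,j)\}$ along the scales $64^{nt}r$. Split each class according to which term attains the maximum. This gives a scale $r\le s\lesssim r$, a set $A$ with $|A|\ge a_0$, and a labeling $\{x,z\}=\{c,c_a\}$ such that
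$$\tau_{s^*}(x,j)\le Q\,\tau_s(z,j)\qquad\text{for all }j\in A.$$

Since $H_x(A)\le r/2$, Lemmas C.2 and C.4 give
$$\tfrac12\le P_s(x,1_A,x)\le Q^3\tau_{s^*}(z,x).$$
Removing the extra links and applying (2) yields $\rho(c,c_a)\lesssim H(a)$. Thus $H_c(A')\lesssim H(|A'|)$ whenever $|A'|\le a_0$.

For larger $A'$, use $H_c(A')\le H(a_0)$ and $|A'|\le42n\,a_0$. Substituting $c$ into (1) proves the lemma. ∎

## M Proof of Theorem 4.1

**Step 1: Upper bound.** Every node lies within $\rho$-distance $D$ of a node attaining $D$. Hence $\max_iH_c(\{i\})\le3D$ for every $c$. Collecting an exact gradient, or broadcasting the output, therefore takes $O(D\log m)$ expected iterations.

If $\kappa\le m$, apply Lemma 4.1 to $F$ a total of $O(\log(\kappa/\varepsilon))\lesssim\log(1/\varepsilon)$ times. Each application, including its initial exact gradient, costs $\lesssim D+\Gamma\sqrt\kappa$.

If $\kappa>m$, put $\lambda=\beta/m$ and use the following result of Monteiro & Svaiter (2013). Suppose that, given any $y$, one can produce $x$ and $\nabla F(x)$ with
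$$\|\nabla F(x)+\lambda(x-y)\|\le\tfrac\lambda2\|x-y\| . \tag{10}$$
Then their method, which forms only linear combinations, achieves $F(x_k)-F(\theta^\star)\le2\lambda\|x_0-\theta^\star\|^2/k^2$ after $k$ calls. Thus $O(\sqrt{\kappa/m})$ calls halve the squared distance to $\theta^\star$.

The function $F+\frac\lambda2\|\cdot-y\|^2$ is $2\beta$-smooth and $\lambda$-strongly convex. So (10) holds once its gap is at most $1/(64m^2)$ times its gap at $y$. The coordinator repeats Lemma 4.1, testing (10) with an exact gradient each time. It needs $O(\log m)$ repetitions in expectation. Each costs $\lesssim D+\Gamma\sqrt m\le2\Gamma\sqrt m$. The total expected cost is $\lesssim\Gamma\sqrt\kappa\log(1/\varepsilon)$.

In both cases, Markov's inequality gives success probability $2/3$ within a fixed number of iterations of the claimed order.

**Step 2: A first lower bound.** Choose $c$ and $i$ with $H_c(\{i\})\ge D$. Let $T$ be the time until a computation at $i$ reaches $c$. By symmetry of $\rho$, we have $\mathbb ET\ge D/2$.

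Let every objective except $F_i$ be $\frac\mu2\|\theta\|^2$, and let $\nabla F_i(0)\ne0$. Device $c$ must then output $0$ before time $T$. By (2), $K^\star\ge D/3$.

**Step 3: The chain instance.** Fix $a$, take the sets of Proposition 4.2, and extend them periodically to $A_1,A_2,\dots$. Let $a'=\min_l|A_l|\gtrsim a$. With coordinates $\theta_{[k]}$ and the convention $\theta_{[0]}=1$, define
$$F_i(\theta)=\frac\mu2\|\theta\|^2+\frac{\beta-\mu}8\sum_{k\ge1:\ i\in A_k}\frac{a'}{|A_k|}\big(\theta_{[k]}-\theta_{[k-1]}\big)^2 .$$
These functions satisfy Assumption 4.2. The minimizer of their average is $\theta^\star_{[k]}=e^{-\gamma k}$, where
$$2\cosh\gamma-2=\frac{4m}{(\kappa-1)a'} .$$
In particular, $\gamma\le\min\{\sqrt{8m/(\kappa a')},\ \log(2+4m)\}$.

A vector supported on the first $\sigma$ coordinates has squared error at least $e^{-2\gamma\sigma}\|\theta^\star\|^2$. Success therefore requires
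$$\sigma\ge\sigma_\varepsilon:=\frac{\log(1/\varepsilon)}{2\gamma}\gtrsim\Big(1+\sqrt{\kappa a/m}\Big)\log\frac1\varepsilon .$$

**Step 4: Bounding the progress.** A span method can extend its support from $\sigma$ to $\sigma+1$ only through a computation in $A_{\sigma+1}$.

End an *epoch* whenever the largest support in the network reaches a new multiple of $\ell p$. Completing an epoch requires a route that makes $\ell$ tours after the epoch begins. By Propositions 4.2 and 4.3 and the strong Markov property, each epoch lasts $\gtrsim H(a)$ iterations with conditional probability at least $3/4$.

By Markov's inequality, with probability at least $1/2$, at least half of the first $\lfloor\sigma_\varepsilon/(\ell p)\rfloor$ epochs are this long. If $\sigma_\varepsilon\ge\ell p$, this gives $K^\star\gtrsim H(a)\sigma_\varepsilon$. If $\sigma_\varepsilon<\ell p\lesssim1$, the same bound follows from Step 2, since $D\ge H(a)$. Thus
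$$K^\star\gtrsim\max_aH(a)\Big(1+\sqrt{\kappa a/m}\Big)\log\frac1\varepsilon .$$
Taking $a=1$ gives the term $D$, and Lemma 4.2 gives the term $\Gamma\sqrt\kappa$. ∎
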